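\documentclass{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{statement}{Statement}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PATHAVI}{\textsc{PathAVI}}
\newcommand{\AVI}{\mathrm{AVI}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\itr}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\pspace}{par}
\DeclareMathOperator{\sspan}{span}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

\title{An Exact Processability Theorem\\ for Pivoting on Affine Variational Inequalities}
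\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pivotal method processes an affine variational inequality (AVI) if it finds a solution whenever the problem is feasible. Kim, Huber and Ferris, building on a theorem of Cao and Ferris, state that their method \PATHAVI{} does so when the matrix is an $L$-matrix with respect to the recession cone of the underlying polyhedron and is invertible on its lineality space. We show by an example in $\R^3$ that this condition is not sufficient, and we replace it by one that is necessary and sufficient. Given a polyhedral cone, we determine the matrices for which \PATHAVI{} processes every AVI with that recession cone from every ray start. The class contains matrices that are not $L$-matrices, and some that are not semimonotone. We also weaken invertibility on the lineality space to a range condition satisfied by all symmetric and all copositive-plus matrices.
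\end{abstract}

\section{Introduction}\label{sec:intro}

This paper determines the matrices that can be processed by the pivotal method \PATHAVI{} of Kim, Huber and Ferris~\cite{khf}. Let $C\subset\R^n$ be a nonempty polyhedral convex set, $M\in\R^{n\times n}$ and $q\in\R^n$. The problem $\AVI(C,q,M)$ asks for $z\in C$ with
\[
\ip{Mz+q}{u-z}\ge0\quad\text{for all }u\in C.
\]
Every solution satisfies
\begin{equation}\label{eq:feas}
z\in C,\qquad Mz+q\in(\rec C)^D,
\end{equation}
and the problem is called \emph{feasible} if \eqref{eq:feas} has a solution. \PATHAVI{} extends Lemke's method~\cite{lemke} to the normal map of Robinson~\cite{robinson}. Starting from a ray, it follows a path of zeros of
\[
G_C(x,t)=M\pi_C(x)+q+x-\pi_C(x)+td,\qquad t\ge0,
\]
where $\pi_C$ is the Euclidean projector and $-d$ is the covering vector. It stops with a solution at $t=0$, or on a secondary ray. It \emph{processes} the problem if it finds a solution or the problem is infeasible.

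Processability has mostly been studied through sufficient conditions. For the linear complementarity problem (LCP), where $C=\R^n_+$, these include the class $L$ of Eaves~\cite{eaves71} and the conditions of Garcia~\cite{garcia}, Todd~\cite{todd}, and Adler and Verma~\cite{adler}. Aganagi\'c and Cottle~\cite{ac} settle the LCP question for matrices with nonnegative principal minors. For general $C$, Cao and Ferris~\cite{cao96} defined $L$-matrices with respect to $\rec C$. The main theorem of~\cite{khf}, which is deduced from their work, asserts that \PATHAVI{} processes every such matrix that is invertible on $\lin C$. For copositive-plus matrices, invertibility is removed in~\cite{cao95}.

The assertion about $L$-matrices is correct when $C$ is a cone, but Example~\ref{ex:counter} shows that it fails for other polyhedra. We therefore ask which hypothesis on $M$ and $\rec C$ gives its conclusion. Our main result, Theorem~\ref{thm:main}, is the answer: \PATHAVI{} processes all problems with matrix $M$ and recession cone $K$, from all ray starts, \emph{if and only if} $M$ is an $L^\sharp$-matrix with respect to $K$ (Definition~\ref{def:sharp}). The theorem covers every pair $(M,K)$ for which the assertion of~\cite{khf} is true, as well as pairs to which that assertion does not apply. It is proved for all matrices that are \emph{balanced} on $\lin K$, a condition that includes the invertible, symmetric and copositive-plus cases.

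The difficult part is necessity. Sufficiency uses the orientation of complementary paths due to Shapley~\cite{shapley}, Eaves and Scarf~\cite{es}, and Todd~\cite{todd}; the idea of excluding secondary rays by orientation goes back to~\cite{todd}. For the converse it is not enough to exhibit a harmful ray, since that ray may lie on a component of $G_C^{-1}(0)$ that the method never visits. We construct a polyhedron that leads the path to the ray while the problem remains feasible. This is similar in spirit to the theorem of von Schemde and von Stengel~\cite{vsvs}, in which a bimatrix equilibrium of positive index is made unique by adding strategies, but the constructions are different.

Section~\ref{sec:background} recalls the method and the earlier matrix classes. Section~\ref{sec:theory} contains the counterexample, the main theorem and its consequences. Section~\ref{sec:computing} explains how to start in the original variables when $M$ is singular on the lineality space, and Section~\ref{sec:conclusion} concludes. A lemma on polytopes is proved in the Appendix.

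We largely keep the notation of~\cite{khf}. For a convex set $S$, we write $\rec S$, $\lin S$, $\ri S$ and $\pspace S$ for its recession cone, its lineality space, its relative interior and the subspace parallel to its affine hull. The dual of a cone $K$ is $K^D=\{w\mid\ip wk\ge0\ \forall k\in K\}$, and $K$ is \emph{pointed} if $\lin K=\{0\}$. The normal cone $N_C(z)$ has a constant value $N_F$ on the relative interior of a face $F$. For a subspace $V$, we denote by $M_V$ the operator $\pi_VM|_V$ on $V$, and $M$ is \emph{invertible on $V$} if $M_V$ is invertible. The adjugate is written $\adj$; in dimension one it is the identity. The determinant on the zero space is $1$.

\section{Background}\label{sec:background}

We describe the method when $K=\rec C$ is pointed, leaving sets with lines to Section~\ref{sec:lines}. Details are in~\cite{cao96,eaves76,khf,robinson}.

The cells $\sigma=F+N_F$, where $F$ runs over the nonempty faces of $C$, subdivide $\R^n$. Put $V=\pspace F$. On $\sigma$ the projector $\pi_C$ is affine with linear part $\pi_V$, and
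\begin{equation}\label{eq:face}
\sspan N_F=V^\perp,\qquad -N_F\subset K^D\cap V^\perp,\qquad \rec F=K\cap V.
\end{equation}
If $G_C(x,t)=0$, then $\pi_C(x)$ solves $\AVI(C,q+td,M)$. A \emph{ray start} consists of a vertex $z^0$ and a vector $d$ with $-d\in\itr N_C(z^0)$; in particular $d\in\itr K^D$. The starting ray consists of the zeros of $G_C$ with $\pi_C(x)=z^0$ and $t$ large. We use two standard facts about lexicographic pivoting~\cite{eaves76}.

\begin{enumerate}[label=(P\arabic*)]
\item The method visits the finitely many cells $\sigma\times\R_+$ met by the path of a perturbed problem, with vector $q_\epsilon\to q$. The sequence of cells is the same for all small $\epsilon>0$. On each of them $G_C$ has rank $n$. The perturbed path runs through the interior of each and passes to the next through a common facet.
\item The iterates are the limits of the breakpoints of the perturbed path. With the segments joining them and the starting ray, they form a connected subset of $G_C^{-1}(0)$. Either an iterate has $t=0$, or the perturbed path enters a cell through a facet and continues in that cell along a \emph{secondary ray}. In the second case the last iterate lies on that facet and has $t>0$.
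\end{enumerate}

The earlier results use the following classes, in which $K$ need not be pointed.

\begin{definition}[\cite{cao96,khf}]\label{def:old}
Let $K$ be a polyhedral convex cone. With respect to $K$, the matrix $M$ is
\begin{enumerate}[label=(\alph*)]
\item \emph{copositive} if $\ip z{Mz}\ge0$ on $K$, and \emph{copositive-plus} if in addition $(M+M^T)z=0$ for each $z\in K$ with $\ip z{Mz}=0$;
\item \emph{semimonotone} if for each $d\in\ri K^D$ all solutions of
\begin{equation}\label{eq:gcp}
z\in K,\qquad Mz+d\in K^D,\qquad\ip z{Mz+d}=0
\end{equation}
belong to $\lin K$;
\item an \emph{$L$-matrix} if it is semimonotone and each nonzero solution $z$ of \eqref{eq:gcp} with $d=0$ admits a vector $z'\ne0$ in the smallest face of $K$ containing $z$, with $-M^Tz'$ in the smallest face of $K^D$ containing $Mz$.
\end{enumerate}
\end{definition}

The next statement is Theorem~3.1 of~\cite{khf}. It is derived there from the same assertion for the method of Cao and Ferris, quoted from \cite[Theorem~4.4]{cao96}.

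\begin{statement}\label{st:old}
If $M$ is an $L$-matrix with respect to $\rec C$ and is invertible on $\lin C$, then \PATHAVI{} processes $\AVI(C,q,M)$.
\end{statement}

\section{Theoretical results}\label{sec:theory}

We first show that Statement~\ref{st:old} has to be modified, and we define the class that replaces the $L$-matrices. We then prove sufficiency and necessity for pointed cones, and finally allow lines. In Sections~\ref{sec:class}--\ref{sec:nec}, $K$ is a pointed polyhedral convex cone.

\subsection{A counterexample and a new matrix class}\label{sec:class}

\begin{example}\label{ex:counter}
Let
\[
M=\begin{bmatrix}0&-1&-2\\1&0&0\\1&0&0\end{bmatrix},\qquad
q=\begin{bmatrix}3\\1\\1\end{bmatrix},\qquad
C=\{z\in\R^3_+\mid 2z_2+3z_3\ge6\}.
\]
Then $\rec C=\R^3_+$ and $\lin C=\{0\}$. With $D=\diag(1,1,2)$, the matrix $DM$ is skew-symmetric. If $z$ solves \eqref{eq:gcp} with $d>0$, componentwise complementarity gives $0=\ip{Dz}{Mz+d}=\ip{Dz}d$, so $z=0$. For any $z$, the vector $z'=Dz$ has the sign pattern of $z$, and $-M^Tz'=DMz$ has that of $Mz$. Hence $M$ is an $L$-matrix.

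The point $(0,3,0)$ satisfies \eqref{eq:feas}. At a solution $z$, the last two entries of $Mz+q$ would both equal $z_1+1>0$. Thus $(z_2,z_3)$ would minimize $u_2+u_3$ over $u\in C$, giving $(z_2,z_3)=(0,2)$. But then $(Mz+q)_1=-1$, contrary to \eqref{eq:feas}. The problem is feasible and has no solution, so Statement~\ref{st:old} is false.
\end{example}

A proof of infeasibility needs $M^Tz'$ to lie in a normal cone of $C$ (Lemma~\ref{lem:cert} below). Definition~\ref{def:old}(c) only places it in a face of $-K^D$, and that face may be divided among several normal cones. The right definition uses two notions.

\begin{definition}\label{def:witness}
A \emph{witness} for $M$ is a nonzero solution of \eqref{eq:gcp} for some $d\in\itr K^D$. The matrix $M$ is \emph{almost semimonotone} with respect to $K$ if it has a witness and all its witnesses lie in $\itr K$.
\end{definition}

Thus $M$ is semimonotone exactly when it has no witness. For $K=\R^n_+$, almost semimonotone matrices were introduced by Tsatsomeros and Wendler~\cite{tw}; see also~\cite{cd}. Let $K_z$ be the smallest face of $K$ containing $z\in K\setminus\{0\}$. Then
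\begin{equation}\label{eq:witness}
z\text{ is a witness}\iff\ip{Mz}g<0\text{ for all }g\in K_z\setminus\{0\}.
\end{equation}
Indeed, \eqref{eq:gcp} forces $Mz+d$ to vanish on $K_z$. For the converse, take $d=-Mz+\rho\nu$, where $\nu\in K^D$ exposes $K_z$ and $\rho$ is large.

\begin{definition}\label{def:critical}
A subspace $V$ \emph{supports} $K$ if $K^D\cap V^\perp$ spans $V^\perp$. A \emph{critical triple} $(V,z,y)$ consists of such a subspace and nonzero vectors $z,y\in V$ with
\[
\det M_V=0,\qquad\adj M_V=zy^T,\qquad z\in K,\qquad Mz\in K^D.
\]
\end{definition}

By \eqref{eq:face}, $\pspace F$ supports $K$ for every face $F$ of a polyhedron with recession cone $K$. If $V$ supports $K$, then
\begin{equation}\label{eq:expose}
K\cap\nu^\perp=K\cap V\qquad\text{for all }\nu\in\ri(K^D\cap V^\perp),
\end{equation}
because a vector of $K$ orthogonal to $\nu$ is orthogonal to all of $K^D\cap V^\perp$. In particular $K\cap V$ is a face of $K$. In a critical triple, $M_V$ has corank one, with
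\[
\ker M_V=\R z,\qquad \im M_V=V\cap y^\perp,\qquad Mz,\ M^Ty\in V^\perp.
\]
So $z$ solves \eqref{eq:gcp} with $d=0$, and $y$ is a left null vector of $M_V$ whose sign is fixed by the adjugate.

\begin{definition}\label{def:sharp}
The matrix $M$ is an \emph{$L^\sharp$-matrix} with respect to $K$ if either it is almost semimonotone, or it is semimonotone and each critical triple $(V,z,y)$ satisfies one of the following:
\begin{enumerate}[label=(\alph*)]
\item $-y\in K$;
\item $y\in K$, and $-M^Ty$ is a nonnegative multiple of $Mz$ or generates the cone $K^D\cap V^\perp$.
\end{enumerate}
\end{definition}

We shall see that in case (a) the orientation prevents the path from leaving along $z$, and that in case (b) the vector $y$ certifies infeasibility.

\subsection{Sufficient conditions for processability}\label{sec:suf}

Let $\rec C=K$. The first proposition applies the orientation argument of~\cite{es,shapley,todd} to $G_C$.

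\begin{proposition}\label{prop:ray}
Suppose that \PATHAVI{} stops on a secondary ray in the cell of the face $F$, and let $V=\pspace F$.
\begin{enumerate}[label=(\alph*)]
\item There are $\bar z\in F\setminus\itr C$ and $\bar t>0$ with $-(M\bar z+q+\bar td)\in N_F$.
\item The quantities $\Delta z=\adj(M_V)\pi_Vd$ and $\Delta t=-\det M_V$ satisfy
\[
0\ne\Delta z\in K\cap V,\qquad\Delta t\ge0,\qquad-(M\Delta z+\Delta t\,d)\in N_F.
\]
\end{enumerate}
In particular, $\Delta z$ is a witness if $\Delta t>0$.
\end{proposition}

\begin{proof}
(a) Let $(\bar x,\bar t)$ be the last iterate and $\bar z=\pi_C(\bar x)$. If $\bar z\in\itr C$, then $\bar x=\bar z$ is interior to a cell, contrary to (P2). The remaining claims follow from $G_C(\bar x,\bar t)=0$.

(b) Consider a visited cell $\sigma\times\R_+$ whose face is parallel to the subspace $U$. There $G_C$ has linear part $[A_\sigma\ \ d]$ with $A_\sigma=M\pi_U+I-\pi_U$. This matrix has rank $n$, so its kernel is spanned by
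\[
\xi_\sigma=(\adj(A_\sigma)d,\,-\det A_\sigma).
\]
We claim that the perturbed path moves in the direction $+\xi_\sigma$. In the starting cell, $A_\sigma=I$ and $t$ decreases, so the claim holds. Suppose it holds for $\sigma$, and let the next cell $\sigma'$ meet $\sigma$ in a facet with normal $h$. By continuity of $G_C$, we have $A_{\sigma'}-A_\sigma=uh^T$ for some $u$. Hence
\[
h^T\adj(A)d=-\det\begin{bmatrix}A&d\\h^T&0\end{bmatrix}
\]
takes the same value for $A=A_\sigma$ and $A=A_{\sigma'}$. Since $\xi_\sigma$ points strictly out of $\sigma\times\R_+$ across the facet, $\xi_{\sigma'}$ points into $\sigma'\times\R_+$. This proves the claim.

In the last cell write $\xi_\sigma=(\Delta x,\Delta t)$. Relative to $V\oplus V^\perp$, the matrix $A_\sigma$ is block lower triangular with diagonal blocks $M_V$ and $I$. Therefore $\Delta t=-\det M_V$ and $\pi_V\Delta x=\Delta z$. As $\xi_\sigma$ is a recession direction of $(F+N_F)\times\R_+$, we get $\Delta t\ge0$, $\Delta z\in\rec F$ and
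\[
-(M\Delta z+\Delta t\,d)=\Delta x-\Delta z\in N_F.
\]
If $\Delta z=0$, then $\Delta t>0$ because $\xi_\sigma\neq0$, and so $-d\in N_F$. This forces $F=\{z^0\}$ and $\Delta t=-1$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:cert}
In the situation of Proposition~\ref{prop:ray}, suppose that some nonzero $y\in K\cap V$ has $M^Ty\in N_F$. Then the problem is infeasible.
\end{lemma}

\begin{proof}
We have $M^Ty\in N_C(\bar z)$ and $y\perp N_F$. Thus every $u\in C$ satisfies
\[
\ip y{Mu+q}\le\ip y{M\bar z+q}=-\bar t\ip yd<0,
\]
so $Mu+q\notin K^D$.
\end{proof}

The next lemma is needed in both directions of the theorem. For the orthant, its assertion about the inverse is essentially \cite[Corollary~5.4]{tw}.

\begin{lemma}\label{lem:almost}
If $M$ is almost semimonotone with respect to $K$, then $\det M<0$ and $-M^{-1}(\itr K^D)\subset\itr K$.
\end{lemma}

\begin{proof}
Let $z\in\itr K$ be a witness. The convex set $\Omega=\{u\mid-Mu\in\itr K^D\}$ contains $z$ by \eqref{eq:witness}, and it does not contain $0$. Every point of $\Omega\cap K$ is a witness, so $\Omega$ misses the boundary of $K$. Hence $\Omega\subset\itr K$. Since $\Omega+\ker M=\Omega$ and $K$ contains no line, $M$ is invertible, and the inclusion follows.

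Fix $d\in\itr K^D$ and let $M'=M+\eta dd^T$ with $\eta>0$ small. By \eqref{eq:witness}, $z$ is a witness for $M'$, and every witness for $M'$ is one for $M$. So $M'$ is almost semimonotone. By the first paragraph, $M'u-d\in K^D$ implies $-u\in\itr K$. Hence $\AVI(K,-d,M')$ is infeasible, and \PATHAVI{} with the ray start $(0,d)$ stops on a secondary ray. With $V$, $\Delta z$ and $\Delta t$ from Proposition~\ref{prop:ray},
\[
M\Delta z+(\Delta t+\eta\ip d{\Delta z})\,d\in K^D\cap V^\perp .
\]
Thus $\Delta z$ is a witness for $M$ and lies in $\itr K$. It follows that $V=\R^n$ and $\det M'=-\Delta t\le0$. Letting $\eta\to0$ gives $\det M\le0$, and we know that $\det M\neq0$.
\end{proof}

\begin{proposition}\label{prop:suf}
Let $M$ be an $L^\sharp$-matrix with respect to $K=\rec C$. If \PATHAVI{} stops on a secondary ray, then $\AVI(C,q,M)$ is infeasible.
\end{proposition}

\begin{proof}
We use the notation of Proposition~\ref{prop:ray}. Suppose first that $M$ is semimonotone. Then $\Delta t=0$, so $\adj M_V$ has rank one and equals $\Delta z\,y^T$ for some $y\in V$ with $\ip yd=1$. The triple $(V,\Delta z,y)$ is critical. Since $\ip yd>0$, case (a) of Definition~\ref{def:sharp} is excluded, and case (b) holds. If $-M^Ty\in\R_+M\Delta z$, then $M^Ty\in N_F$ by Proposition~\ref{prop:ray}(b). If $-M^Ty$ generates $K^D\cap V^\perp$, then that cone equals $-N_F$ by \eqref{eq:face}, and again $M^Ty\in N_F$. Lemma~\ref{lem:cert} applies.

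Suppose now that $M$ is almost semimonotone. Taking closures in Lemma~\ref{lem:almost} gives $-M^{-1}K^D\subset K$. If $\Delta t=0$, then $M\Delta z\in K^D$, so $-\Delta z\in K$, which is impossible. Hence $\Delta z$ is a witness and lies in $\itr K$, and \eqref{eq:face} gives $N_F=\{0\}$. Thus $M\bar z+q+\bar td=0$. If some $u$ satisfied \eqref{eq:feas}, then
\[
\bar z-u=-M^{-1}(Mu+q+\bar td)\in\itr K.
\]
This would put $\bar z$ in $\itr C$, contrary to Proposition~\ref{prop:ray}(a).
\end{proof}

\subsection{Necessary conditions for processability}\label{sec:nec}

We now construct feasible problems on which the method fails. In them, the whole component of $G_C^{-1}(0)$ that contains the starting ray stays away from $t=0$. The failure is therefore independent of the rule for breaking ties.

The next proposition gives the construction. Its condition (i) provides a ray with the orientation found in Proposition~\ref{prop:ray}, and (ii) provides a feasible point. The polytope that leads the path to the ray comes from Lemma~\ref{lem:polytope} in the Appendix.

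\begin{proposition}\label{prop:trap}
Let $v\in\R^n$, $K_1=K+\R_+v$ and $a\in\itr K_1^D$. Let $V$ be a subspace that supports $K_1$, with $\tau:=-\det M_V\ge0$, and put $\zeta(d)=\adj(M_V)\pi_Vd$. Suppose that
\begin{enumerate}[label=(\roman*)]
\item $\zeta(d)\in K\setminus\{0\}$ and $M\zeta(d)+\tau d\in K_1^D$ for all $d$ near $a$;
\item $\ip{Mv}g>0$ for all nonzero $g\in K\cap V$.
\end{enumerate}
Then there are a feasible $\AVI(C,q,M)$ with $\rec C=K$ and a ray start from which \PATHAVI{} does not solve it.
\end{proposition}

\begin{proof}
\emph{The instance.} The adjugate identity gives $M\zeta(d)+\tau d\in V^\perp$ for every $d$. Put $a_V=\pi_Va$, which is nonzero by (i), and let $W=V\cap a^\perp$ and $A=M_W$. In an orthonormal basis of $V$ ending with $a_V/\|a_V\|$, the last diagonal entry of $\adj M_V$ is $\det A$. Hence
\[
\det A=\ip a{\zeta(a)}/\|a_V\|^2>0 .
\]
By Lemma~\ref{lem:polytope} there are a polytope $P\subset W$ with $0$ in its interior relative to $W$, a vector $b\in W$ with a unique minimizer $p$ over $P$, and a relatively open and closed subset $\Gamma_0$ of
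\[
\Sigma_0=\{(x,s)\mid s\ge0,\ x\text{ solves }\AVI(P,sb,A)\text{ in }W\}.
\]
The set $\Gamma_0$ contains $(0,0)$, it contains $(p,s)$ for large $s$, and $\|x\|\le cs$ on $\Gamma_0$ for a constant $c$.

Choose $\delta>0$ so small that (i) holds at $d:=a+\delta b$ and
\begin{equation}\label{eq:delta}
d+\delta Me\in\itr K_1^D\ \text{ whenever }\|e\|\le c,\qquad
\delta\ip{a_V}{MA^{-1}b}<\|a_V\|^2 .
\end{equation}
Write $\zeta=\zeta(d)$. Fix finitely many nonzero generators $g_i$ of $K$; together with $v$ they generate $K_1$. Take $\nu\in\ri(K_1^D\cap V^\perp)$. By \eqref{eq:expose}, $\nu$ is positive on the generators outside $V$. In view of (ii), we may scale $\nu$ so that $Mv+\nu\in\itr K^D$. Choose $t^*>0$ with $Mv+\nu-t^*d\in K^D$, and set
\[
C=\delta P+[0,v]+K,\qquad q=\nu-t^*d .
\]
Then $\rec C=K$, and $v$ satisfies \eqref{eq:feas}. Since $d\in\itr K_1^D$ and $\pi_Wd=\delta b$, the pair $(\delta p,d)$ is a ray start.

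\emph{A set containing the path.} Put $s=t-t^*$ and $w(u,s)=Mu+\nu+sd=Mu+q+td$. Define
\begin{align*}
\Sigma&=\{(u,s)\in C\times\R\mid u\text{ minimizes }\ip{w(u,s)}\cdot\text{ over }C\},\\
\Gamma&=\{(\delta x,s)\mid(x,s)\in\Gamma_0\}\ \cup\ \R_+(\zeta,\tau).
\end{align*}
The set $\Gamma$ is closed and lies in $\{s\ge0\}$. We show that every $(u',s')\in\Sigma$ sufficiently close to a given point of $\Gamma$ belongs to $\Gamma$. Write $w'=w(u',s')$ and
\[
u'=\delta x'+\mu v+\sum_i\mu_ig_i,\qquad x'\in P,\quad\mu\in[0,1],\quad\mu_i\ge0 .
\]
Since $u'$ is a minimizer, each generator of $K_1$ on which $w'$ is positive has coefficient zero. There are two kinds of points in $\Gamma$.

First consider $(\delta x,s)$ with $(x,s)\in\Gamma_0$ and $s>0$. By \eqref{eq:delta},
\[
w(\delta x,s)=\nu+s\bigl(d+\delta M(x/s)\bigr)\in\itr K_1^D .
\]
So $w'\in\itr K_1^D$, and $u'=\delta x'$. As $\pi_Ww'=\delta(Ax'+s'b)$, we have $(x',s')\in\Sigma_0$. This point is close to $(x,s)$, so it belongs to $\Gamma_0$.

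Next consider $\theta(\zeta,\tau)$ with $\theta\ge0$. Here
\[
w(\theta\zeta,\theta\tau)=\nu+\theta(M\zeta+\tau d)
\]
is positive on all generators outside $V$. The same is then true of $w'$, so $u'\in V$. Since $a$ is nonnegative on $C$, the point $u'$ lies in the half-space $V^+=W+\R_+\zeta$ of $V$. The subset $\delta P+\R_+\zeta$ of $C$ is a neighborhood of $\theta\zeta$ in $V^+$. Hence $u'$ minimizes $\ip{w'}\cdot$ over $V^+$, which means that
\begin{equation}\label{eq:half}
M_Vu'+s'\pi_Vd=\lambda a_V,\qquad\lambda\ge0,\qquad\lambda\ip a{u'}=0 .
\end{equation}
Because $\zeta\ne0$, the map $[M_V\ \ \pi_Vd]$ is onto $V$ and has kernel $\R(\zeta,\tau)$. So if $\lambda=0$, then $(u',s')$ is a multiple of $(\zeta,\tau)$, and the multiple is nonnegative since $u'\in V^+$.

If $\lambda>0$, then $u'\in W$, which in a small neighborhood is possible only for $\theta=0$. Projecting \eqref{eq:half} onto $W$ gives $u'=-s'\delta A^{-1}b$. The inner product of \eqref{eq:half} with $a_V$ then gives
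\[
\lambda\|a_V\|^2=s'\bigl(\|a_V\|^2-\delta\ip{a_V}{MA^{-1}b}\bigr),
\]
so $s'>0$ by \eqref{eq:delta}. Thus $(u'/\delta,s')$ is a point of $\Sigma_0$ close to $(0,0)$, and it belongs to $\Gamma_0$.

We have shown that $\Gamma\cap\Sigma$ is open and closed in $\Sigma$. By (P2), the points $(\pi_C(x),t-t^*)$ along the path of \PATHAVI{} form a connected subset of $\Sigma$. This subset contains $(\delta p,s)\in\Gamma$ for large $s$, so it lies in $\Gamma$. Hence $t\ge t^*>0$ along the whole path.
\end{proof}

It remains to obtain $V$, $v$ and $a$ from any failure of Definition~\ref{def:sharp}.

\begin{proposition}\label{prop:nec}
If $M$ is not an $L^\sharp$-matrix with respect to $K$, then there are a feasible $\AVI(C,q,M)$ with $\rec C=K$ and a ray start from which \PATHAVI{} does not solve it.
\end{proposition}

\begin{proof}
We verify the hypotheses of Proposition~\ref{prop:trap}. Note that a subspace $V$ supporting $K$ also supports $K_1=K+\R_+v$ if $v\in V$, or if $\ip\nu v>0$ for some $\nu\in\ri(K^D\cap V^\perp)$. In the second case $\nu\in\ri(K_1^D\cap V^\perp)$.

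\emph{Case 1: $M$ is neither semimonotone nor almost semimonotone.} Choose a witness $z$ for which $H=K_z$ has least dimension, and let $V=\sspan H$. Then $V$ supports $K$ and $K\cap V=H$. Some witness lies outside $\itr K$, so $V\ne\R^n$. By \eqref{eq:witness} and minimality, $M_V$ is almost semimonotone with respect to $H$ in the space $V$. Lemma~\ref{lem:almost} gives $\tau>0$.

Choose $e\in V$ positive on $H\setminus\{0\}$ and a nonzero $\nu\in\ri(K^D\cap V^\perp)$. Put
\[
v=\nu+M_V^{-1}(e-\pi_VM\nu),\qquad a=e+\rho\nu .
\]
Then $\pi_VMv=e$, which gives (ii). Also $\ip\nu v=\|\nu\|^2>0$, so $V$ supports $K_1$, and $a\in\itr K_1^D$ for large $\rho$. By Lemma~\ref{lem:almost}, $\zeta(a)=-\tau M_V^{-1}e\in\ri H$. The vector $M\zeta(a)+\tau a$ is the sum of $\tau\rho\nu$ and a vector of $V^\perp$ independent of $\rho$. It therefore lies in $\ri(K_1^D\cap V^\perp)$ for large $\rho$. These two relative interiors are open in $V$ and $V^\perp$, respectively, so (i) holds.

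\emph{Case 2: some critical triple $(V,z,y)$ satisfies neither (a) nor (b) of Definition~\ref{def:sharp}.} Since $-y\notin K$, there is $a\in\itr K^D$ with $\ip ya>0$. Here $\tau=0$ and $\zeta(d)=\ip ydz$. It suffices to find $v$ such that
\begin{equation}\label{eq:need}
V\text{ supports }K+\R_+v,\qquad\ip{Mz}v\ge0,\qquad\pi_VMv\in\pi_V(\itr K^D).
\end{equation}
Indeed, adding a multiple of $z$ to $v$ preserves \eqref{eq:need}. We may thus also arrange $\ip av>0$, so that $a\in\itr K_1^D$. The second and third conditions in \eqref{eq:need} then give (i) and (ii).

Suppose that $y\notin K$. Then $\ip y\cdot$ takes both signs on $\itr K^D$, so it vanishes at some $a'\in\itr K^D$. As $\im M_V=V\cap y^\perp$, some $v\in V$ has $M_Vv=\pi_Va'$. This $v$ satisfies \eqref{eq:need}.

Suppose that $y\in K$, and let $f=M^Ty\in V^\perp$. Since (b) fails, $-f\notin\R_+Mz$ and $K^D\cap V^\perp\ne\R_+(-f)$. In particular $f\ne0$, so $K^D\cap V^\perp\ne\{0\}$. If $Mz\ne0$, put $h=Mz$. Otherwise let $h$ be any nonzero vector of $K^D\cap V^\perp$ that is not a positive multiple of $-f$. In both cases
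\[
v_0=f/\|f\|+h/\|h\|
\]
has positive inner product with $f$ and with $h$. Hence $\ip{Mz}{v_0}\ge0$, and $\ip\nu{v_0}>0$ for some $\nu\in\ri(K^D\cap V^\perp)$ near $h$. Put $\kappa=\ip f{v_0}/\ip ya>0$. The vector $\pi_V(\kappa a-Mv_0)$ is orthogonal to $y$, so it equals $M_Vv_1$ for some $v_1\in V$. Then $v=v_0+v_1$ satisfies \eqref{eq:need}.
\end{proof}

\subsection{Sets containing lines and processability of \PATHAVI{}}\label{sec:lines}

Now let $K$ be any polyhedral convex cone, and put $\Lambda=\lin K$. The reduction below extends the Schur complement used in~\cite{cao96,khf}. The removal of lines on which $M$ is singular goes back to~\cite{cao95}, for copositive-plus matrices.

\begin{definition}\label{def:balanced}
The matrix $M$ is \emph{balanced} on $\Lambda$ if $M\Lambda\cap\Lambda^\perp=M^T\Lambda\cap\Lambda^\perp$. We then denote this subspace by $R$ and put $E=(\Lambda+R)^\perp$, so that $\Lambda^\perp=E\oplus R$.
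\end{definition}

If $M$ is invertible on $\Lambda$, it is balanced with $R=\{0\}$. Symmetric matrices are clearly balanced. So are matrices that are copositive-plus with respect to $K$: if $l\in\Lambda$ and one of $Ml$, $M^Tl$ lies in $\Lambda^\perp$, then $\ip l{Ml}=0$, and hence $Ml=-M^Tl$.

Let $M$ be balanced. Call $z$ a \emph{lift} of $x\in E$ if $z\in x+\Lambda$ and $Mz\in\Lambda^\perp$. For $l\in\ker M_\Lambda^T$ we have $M^Tl\in R$, so $\ip l{Mx}=0$. Thus $\pi_\Lambda Mx\in\im M_\Lambda$, and lifts exist. The lifts of $x$ form a coset of $\ker M_\Lambda$, and $M(\ker M_\Lambda)=R$. Hence there is a linear operator $\tilde M$ on $E$ with
\begin{equation}\label{eq:lift}
\{Mz\mid z\text{ is a lift of }x\}=\tilde Mx+R .
\end{equation}
Conversely, any $z$ with $Mz\in\Lambda^\perp$ is orthogonal to $M^T\Lambda\supset R$, so it is a lift of $\pi_Ez$.

The cone $\tilde K=K\cap E$ is pointed. We call $M$ an \emph{$L^\sharp$-matrix with respect to $K$} if $\tilde M$ is one with respect to $\tilde K$ in the space $E$. For pointed $K$ this is Definition~\ref{def:sharp}.

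\begin{proposition}\label{prop:reduce}
Let $\rec C=K$, let $M$ be balanced on $\Lambda$, and put $Z=\{z\mid Mz+q\in\Lambda^\perp\}$. If $C\cap Z=\varnothing$, then $\AVI(C,q,M)$ is infeasible. Otherwise fix $\hat z\in Z$ and put
\[
\tilde C=(C-\hat z)\cap E,\qquad\tilde q=\pi_E(M\hat z+q).
\]
Then $\tilde C$ is nonempty and $\rec\tilde C=\tilde K$. The map $z\mapsto\pi_E(z-\hat z)$ sends the solutions of $\AVI(C,q,M)$ onto those of $\AVI(\tilde C,\tilde q,\tilde M)$ in $E$, and likewise for the points satisfying \eqref{eq:feas}.
\end{proposition}

\begin{proof}
Since $K^D\subset\Lambda^\perp$, all points satisfying \eqref{eq:feas} lie in $C\cap Z$. If this set is nonempty, translate so that $\hat z=0$. Then $q\in\Lambda^\perp$, and $C\cap Z$ is the set of lifts of points of $\tilde C$. In particular $\tilde C\ne\varnothing$, and so $\rec\tilde C=\tilde K$.

By the rule for normal cones to intersections of polyhedra, $N_{\tilde C}(x)=\pi_EN_C(x)$ and $\tilde K^D=\pi_EK^D$, where the left sides are taken in $E$. Now $N_C(x)\subset E\oplus R$. Hence $-(\tilde Mx+\tilde q)\in N_{\tilde C}(x)$ if and only if $-(\tilde Mx+q+R)$ meets $N_C(x)$. By \eqref{eq:lift}, this says that some lift $z$ of $x$ has $-(Mz+q)\in N_C(x)=N_C(z)$. The same argument with $-K^D$ in place of $N_C(x)$ handles \eqref{eq:feas}.
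\end{proof}

Suppose that $M$ is invertible on $\Lambda$. Then $C\cap Z\neq\varnothing$, we may take $\hat z\in\Lambda$, and $\tilde M$ is the Schur complement of $M_\Lambda$. By \cite[Propositions~3.6--3.8]{khf}, projection onto $E=\Lambda^\perp$ identifies the ray starts, cells, paths and secondary rays of \PATHAVI{} with those of the reduced problem. Those propositions do not depend on Statement~\ref{st:old}.

When $M$ is singular on $\Lambda$, the start used in~\cite{khf} is not available. For balanced $M$ we extend \PATHAVI{} as follows: test whether $C\cap Z$ is empty, follow the path of the reduced problem from a ray start, and lift the solution. Section~\ref{sec:computing} shows how to avoid forming $\tilde M$. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $K$ be a polyhedral convex cone and let $M$ be balanced on $\lin K$, as is the case when $M$ is invertible on $\lin K$. The following are equivalent.
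\begin{enumerate}[label=(\alph*)]
\item $M$ is an $L^\sharp$-matrix with respect to $K$.
\item For every polyhedral convex set $C$ with $\rec C=K$, every $q$ and every ray start, exactly one of these alternatives holds:
\begin{itemize}
\item \PATHAVI{} finds a solution of $\AVI(C,q,M)$;
\item no $z\in C$ satisfies $Mz+q\in K^D$.
\end{itemize}
\end{enumerate}
\end{theorem}

\begin{proof}
The alternatives exclude each other, since solutions satisfy \eqref{eq:feas}. Assume (a), and let the problem be feasible. The reduced problem is feasible by Proposition~\ref{prop:reduce}, so its path reaches $t=0$ by Proposition~\ref{prop:suf}. The solution found lifts to a solution of $\AVI(C,q,M)$.

If (a) fails, Proposition~\ref{prop:nec} gives a feasible $\AVI(\tilde C,\tilde q,\tilde M)$ in $E$, with $\rec\tilde C=\tilde K$, and a ray start from which it is not solved. Put $C=\tilde C+K$, $q=\tilde q$ and $\hat z=0$. Then $\rec C=K$ and $C\cap E=\tilde C+\tilde K=\tilde C$. So this instance is the reduction of $\AVI(C,q,M)$, which is feasible by Proposition~\ref{prop:reduce}. Hence (b) fails.
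\end{proof}

\subsection{Additional processability results}\label{sec:more}

For a single set $C$, only its own normal cones matter. This gives a criterion without adjugates. Part (a) below is Statement~\ref{st:old} for cones. Part (b) is a simple test for the $L^\sharp$ property, and it includes the copositive-plus case of~\cite{cao95,cao96}.

\begin{corollary}\label{cor:fixed}
Let $K=\rec C$. Suppose that $M$ is balanced on $\Lambda=\lin K$ and semimonotone with respect to $K$, and that for each face $F$ of $C$,
\begin{equation}\label{eq:fixed}
\exists z\in(\rec F)\setminus\Lambda:\ -Mz\in N_F\quad\Longrightarrow\quad
\exists z'\in(\rec F)\setminus\Lambda:\ M^Tz'\in N_F .
\end{equation}
Then \PATHAVI{} processes $\AVI(C,q,M)$ for every $q$ and every ray start. Condition \eqref{eq:fixed} holds in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item $C$ is a translate of $K$, and $M$ is an $L$-matrix that is invertible on $\Lambda$.
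\item Each solution $z\notin\Lambda$ of \eqref{eq:gcp} with $d=0$ admits a vector $z'\notin\Lambda$ in the smallest face of $K$ containing $z$, with $-M^Tz'\in\R_+Mz$.
\end{enumerate}
\end{corollary}

\begin{proof}
We may assume that $C\cap Z\ne\varnothing$ and $\hat z=0$. The interior of $\tilde K^D$ in $E$ is $\pi_E(\ri K^D)$. By Proposition~\ref{prop:reduce}, a witness for $\tilde M$ would therefore lift to a solution $z\notin\Lambda$ of \eqref{eq:gcp} with $d\in\ri K^D$. So $\tilde M$ is semimonotone.

Suppose that the reduced path ends on a secondary ray, with face $\tilde F$ and direction $\Delta z$. Then $\Delta t=0$. Let $F$ be the face of $C$ whose relative interior contains a chosen point of $\ri\tilde F$. We have $\tilde F=F\cap E$ and $N_{\tilde F}=\pi_EN_F$. By \eqref{eq:lift}, some lift of $\Delta z$ satisfies the premise of \eqref{eq:fixed}, and we obtain $z'$. Since $M^Tz'\in\Lambda^\perp$, the vector $z'$ is orthogonal to $M\Lambda\supset R$. Hence $y=\pi_Ez'$ lies in $z'+\Lambda$ and is a nonzero element of $\rec\tilde F$. For $x\in E$ with lift $u$,
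\[
\ip y{\tilde Mx}=\ip{z'}{Mu}=\ip{M^Tz'}x .
\]
Thus $\tilde M^Ty=\pi_EM^Tz'\in N_{\tilde F}$, and Lemma~\ref{lem:cert} gives infeasibility.

Finally, $\rec F$ is a face of $K$, and any $z$ in the premise of \eqref{eq:fixed} solves \eqref{eq:gcp} with $d=0$. This settles case (b). In case (a), $-N_F$ is a face of $K^D$, so Definition~\ref{def:old}(c) gives a nonzero $z'\in\rec F$ with $M^Tz'\in N_F\subset\Lambda^\perp$. Invertibility on $\Lambda$ excludes $z'\in\Lambda$.
\end{proof}

For symmetric matrices, which arise from quadratic programs, the class has an explicit description. A symmetric $M$ is always balanced, and $\tilde M$ is again symmetric, so it is enough to treat pointed cones.

\begin{corollary}\label{cor:sym}
Let $K$ be pointed and $M$ symmetric. Then $M$ is an $L^\sharp$-matrix if and only if either $M$ is copositive-plus with respect to $K$, or $\ip z{Mz}$ is nonnegative on the boundary of $K$ but not on all of $K$.
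\end{corollary}

\begin{proof}
A witness satisfies $\ip z{Mz}<0$. Conversely, suppose that the quadratic form takes a negative value on a face $H$. Fix $d\in\itr K^D$, and let $z$ minimize the form on $\{u\in H\mid\ip du=1\}$, with value $\mu<0$. Then $Mz-\mu d\perp K_z$, so $z$ is a witness in $H$. Thus semimonotone means copositive, and almost semimonotone means the second alternative of the statement. A copositive-plus matrix satisfies Corollary~\ref{cor:fixed}(b) with $z'=z$, so it is an $L^\sharp$-matrix by Theorem~\ref{thm:main}.

Now let $M$ be copositive but not copositive-plus. Among the $z\in K$ with $\ip z{Mz}=0$ and $Mz\ne0$, choose one for which $K_z$ has least dimension, and let $V=\sspan K_z$. Since $z$ minimizes the form on $K$, we have $Mz\in K^D$, and $M_V$ is positive semidefinite with $M_Vz=0$. If $\dim\ker M_V\ge2$, then $z$ is a sum of two vectors of $\ker M_V$ on the relative boundary of $K_z$. One of them is not annihilated by $M$, contradicting minimality. So $\adj M_V=zy^T$ with $y=\kappa z$ and $\kappa>0$, and $(V,z,y)$ is critical. Here $-y\notin K$. Moreover $-M^Ty=-\kappa Mz$ is neither a nonnegative multiple of $Mz$ nor a generator of a cone containing $Mz$. Hence $M$ is not an $L^\sharp$-matrix.
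\end{proof}

\begin{example}\label{ex:new}
The following matrices are $L^\sharp$-matrices with respect to the nonnegative orthant, and none of them is an $L$-matrix:
\[
M_1=\begin{bmatrix}1&-2\\-2&1\end{bmatrix},\qquad
M_2=\begin{bmatrix}0&-1\\0&1\end{bmatrix},\qquad
M_3=\begin{bmatrix}0&0&0&1\\-3&1&2&1\\-3&2&1&1\\5&-2&-2&1\end{bmatrix}.
\]
By \eqref{eq:witness}, $M_1$ is almost semimonotone, while $M_2$ and $M_3$ are semimonotone. Below, $e_i$ denotes the $i$th unit vector.

For $M_2$, the solutions of \eqref{eq:gcp} with $d=0$ form $\R_+e_1$. Up to scaling, the critical triples are $(\R e_1,e_1,e_1)$ and $(\R^2,e_1,e_1+e_2)$. In the first, $-M_2^Ty=e_2$ generates $K^D\cap V^\perp$. In the second, $M_2^Ty=0$. The $L$-condition fails because $M_2e_1=0\ne M_2^Te_1$.

For $M_3$, consider a nonzero solution of \eqref{eq:gcp} with $d=0$. If $z_1=0$, then rows two and three force $z_2=z_3=0$, and row four forces $z_4=0$. So we may take $z_1=1$, and row one gives $z_4=0$. Then $(z_2,z_3)$ is $(1,1)$, $(3,0)$ or $(0,3)$, and row four excludes the last two. Hence $z=(1,1,1,0)$ and $M_3z=e_4$. A critical triple must have $V=e_4^\perp$, and its vector $y=-3e_1$ satisfies Definition~\ref{def:sharp}(a). The only candidates for $z'$ in the $L$-condition are the positive multiples of $e_1$, and $-M_3^Te_1=-e_4\notin K^D$. Since $M_3e_4>0$, every $\AVI(C,q,M_3)$ with $\rec C=\R^4_+$ is feasible, so \PATHAVI{} solves all of them.
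\end{example}

\section{Computing a ray start in the singular case}\label{sec:computing}

One purpose of~\cite{khf} is to avoid forming a reduced matrix. This remains possible when $M$ is balanced but singular on $\Lambda$. Assume that $C\cap Z\neq\varnothing$. Let the columns of $X$ and $Y$ be bases of $\ker M_\Lambda$ and $\ker M_\Lambda^T$, and put
\[
C'=\{z\in C\mid Y^T(Mz+q)=0\},\qquad M'=M+YX^T .
\]
The number of added equations and the rank of the update both equal $\dim\ker M_\Lambda$.

\begin{proposition}\label{prop:singular}
We have $\lin C'=\Lambda$, and $M'$ is invertible on $\Lambda$. For $d\in\Lambda^\perp$ and $t\geq0$, the map $z\mapsto\pi_E(z-\hat z)$ is a bijection from the solutions of $\AVI(C',q+td,M')$ to those of $\AVI(\tilde C,\tilde q+t\pi_Ed,\tilde M)$.
\end{proposition}

\begin{proof}
The columns of $M^TY$ span $R$, so $C'=\hat z+\tilde C+\Lambda$. Its lineality space is $\Lambda$, and its normal cones are $N_{\tilde C}(x)+R$. For $l\in\Lambda$, the two terms of $M_\Lambda l+YX^Tl$ are orthogonal. If the sum vanishes, then $l\in\im X$ and $X^Tl=0$, so $l=0$.

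For $z\in C'$, the two terms of $\pi_\Lambda(Mz+q)+YX^Tz$ are also orthogonal. Hence $M'z+q+td\in\Lambda^\perp$ if and only if $z\in Z$ and $X^Tz=0$. Each $x\in\tilde C$ is the image of exactly one such $z$, and there $M'z+q=Mz+q\in\tilde Mx+\tilde q+R$. Comparing with the normal cones of $C'$ gives the bijection.
\end{proof}

The starting procedure of \cite[Section~4]{khf} therefore applies to $\AVI(C',q,M')$. Given a solution $z$ of that problem, Proposition~\ref{prop:reduce} shows that the linear system $-(Mz+MX\alpha+q)\in N_C(z)$ has a solution $\alpha$. The point $z+X\alpha$ then solves $\AVI(C,q,M)$.

Some condition on the lineality space is needed, even when $C$ is a cone.

\begin{example}
Let $C=K=\R^3_+\times\R$, $q=(-1,0,1,-1)$ and
\[
Mz=(z_3+z_4,\ -z_4,\ 0,\ z_1+z_2+z_3).
\]
For $d\in K^D$, every solution of \eqref{eq:gcp} has $z_1=z_2=z_3=0$, and for $d=0$ also $z_4=0$. So $M$ is an $L$-matrix and satisfies \eqref{eq:fixed} vacuously. It is not balanced. The only point satisfying \eqref{eq:feas} is $e_3$, and it is not a solution because $(Me_3+q)_3=1$.
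\end{example}

\section{Conclusions}\label{sec:conclusion}

The $L$-matrix condition on the recession cone is neither sufficient nor necessary for \PATHAVI{} to process all problems with that cone. Among matrices balanced on the lineality space, the $L^\sharp$ condition is both. In this setting, any further enlargement of the class must therefore use more information about $C$, $q$ or the ray start, or change the method. For a single polyhedron we have given only sufficient conditions. We also leave open the treatment of unbalanced matrices and the complexity of recognizing $L^\sharp$-matrices.

\appendix
\section{Appendix}

\begin{lemma}\label{lem:polytope}
Let $A$ be a linear operator on a Euclidean space $W$, with $\det A>0$. There are a polytope $P\subset W$ with $0\in\itr P$, a vector $b$ such that $\ip b\cdot$ has a unique minimizer $p$ over $P$, a constant $c\geq0$, and a relatively open and closed subset $\Gamma_0$ of
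\[
\Sigma_0=\{(x,s)\in P\times\R_+\mid-(Ax+sb)\in N_P(x)\}
\]
such that $(0,0)\in\Gamma_0$, $(p,s)\in\Gamma_0$ for all large $s$, and $\|x\|\le cs$ on $\Gamma_0$.
\end{lemma}

\begin{proof}
If $W=\{0\}$, take $P=\{0\}$ and $\Gamma_0=\Sigma_0$. So let $W\neq\{0\}$. If $T$ is invertible and the lemma holds for $T^TAT$ with $P$ and $b$, then it holds for $A$ with $TP$ and $T^{-T}b$. We may therefore replace $A$ by a congruent operator. We solve the problem explicitly on the unit ball $B$ and then approximate $B$ by polytopes.

\emph{Step 1: normalization.} For $\lambda\ge0$ put $h(\lambda)=\adj(A+\lambda I)b$ and, when $h(\lambda)\neq0$,
\[
\gamma(\lambda)=(x(\lambda),s(\lambda))=\frac{\bigl(-h(\lambda),\ \det(A+\lambda I)\bigr)}{\|h(\lambda)\|}.
\]
Then $\|x(\lambda)\|=1$ and $(A+\lambda I)x(\lambda)+s(\lambda)b=0$. Also $s(0)=1/\|A^{-1}b\|$, because $\det A>0$. We claim that, after a congruence, $b$ can be chosen so that
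\begin{equation}\label{eq:normal}
h(\lambda)\ne0\ \text{ for all }\lambda\ge0,\qquad\inf_{\lambda\ge0}s(\lambda)>-s(0).
\end{equation}

Put $A$ in real Schur form, so that its $2\times2$ diagonal blocks have no real eigenvalue. The number $k$ of negative $1\times1$ diagonal blocks is even. If $k=0$, any $b\ne0$ will do. Otherwise, for $\epsilon\ge0$, scale the corresponding rows and columns by a positive diagonal congruence to make these entries $-1-\epsilon,\dots,-1-k\epsilon$. Call the result $A_\epsilon$. The other diagonal blocks are unchanged, and $A_\epsilon\to A_0$ as $\epsilon\to0$. Since $k$ is even,
\[
\det(A_\epsilon+\lambda I)>0\qquad\text{for }\lambda\in\R_+\setminus[1,1+k\epsilon].
\]
For $\epsilon>0$ and $\lambda\geq0$, the matrix $A_\epsilon+\lambda I$ is singular only at $\lambda=1+i\epsilon$ with $1\le i\le k$, and there it has corank one.

Let $y$ be a unit vector with $(A_0+I)^Ty=0$, and restrict $\epsilon$ to the values $1,\frac12,\frac13,\dots$. Choose $b$ outside $y^\perp$ and outside the ranges of all the singular matrices just listed. This excludes only countably many hyperplanes. The first part of \eqref{eq:normal} then holds for each $A_\epsilon$. For $\lambda\in[1,1+k\epsilon]$,
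\[
|s(\lambda)|\,|\ip yb|=|\ip y{(A_\epsilon+\lambda I)x(\lambda)}|\le\|A_\epsilon-A_0\|+k\epsilon,
\]
and $s(\lambda)>0$ for all other $\lambda\geq0$. As $\epsilon\to0$, the bound tends to zero while $s(0)$ tends to $1/\|A_0^{-1}b\|>0$. So \eqref{eq:normal} holds for $A=A_\epsilon$ with $\epsilon$ small.

\emph{Step 2: the ball.} Write $s_0=s(0)$, and choose $s_*$ with $-s_0<s_*<\inf_\lambda s(\lambda)$. Then $|s_*|<s_0$, so $x_*=-s_*A^{-1}b\in\itr B$. For a compact convex set $S$ put
\[
\Sigma(S)=\{(x,s)\mid x\in S,\ s\ge s_*,\ -(Ax+sb)\in N_S(x)\}.
\]
A point of $\Sigma(B)$ with $\|x\|<1$ has $x=-sA^{-1}b$. A point with $\|x\|=1$ satisfies $(A+\lambda I)x+sb=0$ for a unique $\lambda\ge0$. Since $h(\lambda)\neq0$, the kernel of $[A+\lambda I\ \ b]$ is a line, so $(x,s)=\pm\gamma(\lambda)$. Hence $\Sigma(B)$ is the disjoint union of
\[
\Gamma^+=\gamma(\R_+)\cup\{(-sA^{-1}b,s)\mid s_*\le s\le s_0\}
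\quad\text{and}\quad
\Gamma^-=\{-\gamma(\lambda)\mid \lambda\geq0,\ -s(\lambda)\ge s_*\}.
\]
Comparing degrees in $\lambda$ shows that $s(\lambda)\to+\infty$ as $\lambda\to\infty$. So $\Gamma^+$ is closed and $\Gamma^-$ is compact, possibly empty. The only point of $\Gamma^+$ with $s=s_*$ is $(x_*,s_*)$. Choose a bounded open set $U\supset\Gamma^-$ whose closure misses $\Gamma^+$.

\emph{Step 3: polytopes.} Let $P_j$ be polytopes containing $p_0=-b/\|b\|$, with $(1-1/j)B\subset P_j\subset B$. If $(x_j,s_j)\in\Sigma(P_j)$ converges along a subsequence, then passing to the limit in the variational inequality shows that the limit lies in $\Sigma(B)$. This has two consequences for large $j$.

First, $\Sigma(P_j)$ misses the boundary of $U$, since that boundary is compact and misses $\Sigma(B)$. So $\Gamma_j=\Sigma(P_j)\setminus U$ is open and closed in $\Sigma(P_j)$.

Second, $\Gamma_j$ contains no point $(x,s_*)$ with $x$ on the boundary of $P_j$. Otherwise a limit of such points would be a point of $\Gamma^+$ with $s=s_*$ and $\|x\|=1$.

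Fix such a $j$, large enough that $x_*\in\itr P_j$. Then $(x_*,s_*)\in\Gamma_j$. The point $p_0$ is the unique minimizer of $\ip b\cdot$ over $P_j$, so $-b\in\itr N_{P_j}(p_0)$. As $U$ is bounded, $(p_0,s)\in\Gamma_j$ for large $s$. Set
\[
P=P_j-x_*,\qquad p=p_0-x_*,\qquad\Gamma_0=\Gamma_j-(x_*,s_*).
\]
Since $Ax_*+s_*b=0$, we have $\Sigma_0=\Sigma(P_j)-(x_*,s_*)$.

It remains to find $c$. By the second consequence and compactness, there is $s_1>0$ such that $s\ge s_1$ at all points of $\Gamma_0$ with $x$ on the boundary of $P$. At the other points, $x=-sA^{-1}b$. So we may take $c$ to be the larger of $\|A^{-1}b\|$ and $\max_{x\in P}\|x\|/s_1$.
\end{proof}

\end{document}
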